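# Distributed Utility Maximization for Coded Multicast at High Accuracy: Harder than Shortest Paths

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dual decomposition reduces rate allocation for network coding based multicasting to repeated shortest path computations, one per destination. We ask whether any distributed algorithm can reach inverse-polynomial accuracy at the price of polylogarithmically many such computations. For directed networks the answer is no. With two destinations, linear costs, polynomially bounded integer data and O(log n)-bit messages, every randomized algorithm needs $n^{11/21}$ rounds, up to logarithmic factors, on some n-node networks of logarithmic diameter. Shortest paths in these networks take about $\sqrt n$ rounds. The same lower bound holds for directed two-commodity flow. With k destinations and polynomially many rounds, some link must carry about $k^{11/10}$ control bits, which is polynomially more than one price per destination.**

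**The bounds are unconditional. They rest on a superlinear lower bound for two-party convex optimization: minimizing the sum of two convex functions of d variables to inverse-polynomial accuracy takes about $d^{11/10}$ bits or more, however the parties interact. We do not claim that the exponents are tight.**

***Index Terms*— Multicast, network coding, distributed optimization, communication complexity, shortest path, lower bound.**

## I. Introduction

A source $s$ multicasts to a set $T$ of $k$ destinations over a directed graph $G=(V,E)$ with $n$ nodes and link capacities $\boldsymbol c$. Let $\rho_{s,t}(\boldsymbol g)$ be the minimum $s$–$t$ cut when the links operate at rates $\boldsymbol g$. Network coding supports exactly the throughputs up to $\min_{t\in T}\rho_{s,t}(\boldsymbol g)$ [1]. Wu and Kung [2] therefore allocate rates by solving

$$
\begin{aligned}
U^*_{\rm net}\triangleq\max\quad & U(r)-\sum_{e\in E}p_e(g_e)\\
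\text{subject to:}\quad & r\le\min_{t\in T}\rho_{s,t}(\boldsymbol g),\qquad r\in[r_0,r_1],\qquad \boldsymbol 0\le\boldsymbol g\le\boldsymbol c,
\end{aligned}\tag{1}
$$

with a concave utility $U$ and convex costs $p_e$. Their algorithm keeps one price per destination on each link and finds one shortest path per destination in each iteration. They observe that nearly linear costs make the allocation hard to recover, and they respond by solving a sequence of regularized problems.

This leaves a basic question. Could a better method, for example one that converges geometrically at a well-conditioned rate, make (1) about as cheap as its shortest path subproblems? We show that no method can, once high accuracy is required.

We use the CONGEST model. Each node initially knows $n$ and the data of its incident links, and the source also knows $U,r_0,r_1$. In each synchronous round, each link carries $O(\log n)$ control bits in either direction. Local computation is unrestricted and shared randomness is allowed. The diameter is that of the underlying undirected graph. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

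An instance is *integral* if $G$ is acyclic, $U$ and all $p_e$ are linear, $r_0=0$, and $r_1$, the slopes and the capacities are nonnegative integers bounded by a fixed polynomial in $n$. An algorithm *solves* such instances if it performs one of the following two tasks with probability at least $2/3$.

- The source outputs $U^*_{\rm net}$ to within additive error 1.
- The source outputs $r$ and the tail of each link $e$ outputs $g_e$, such that $(r,\boldsymbol g)$ is feasible and within 1 of optimal.

Since the data are polynomially bounded, this asks for inverse-polynomial accuracy relative to their scale.

### A. Overview of results and approach

*1) A superlinear bound for two parties:* Alice and Bob hold linear inequalities that share $O(d)$ variables. Deciding their joint feasibility, with an inverse-polynomial gap, takes $\tilde\Omega(d^{11/10})$ bits (Theorem 1). Our inequalities follow a hidden path of about $d^{1/10}$ steps. A single $O(d)$-dimensional vector verifies all steps at once, but discovering each step costs about $d$ fresh bits.

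*2) Embedding into a MAX of flows:* Such a system can be written as an instance of (1) with any $k\ge2$ destinations (Lemma 5). Flows to different destinations do not compete for capacity, so only $O(d/k+\log k)$ links need to join the two halves of the network.

*3) Rounds and control traffic:* For $2\le k\le n^{1/6}$, solving integral instances of diameter $O(\log n)$ takes $\tilde\Omega((kn)^{11/21})$ rounds (Theorem 2). Exact shortest paths in such networks take $\tilde O(\sqrt n)$ rounds [3]. Moreover, on some integral instances of size polynomial in $k$, an algorithm that stops in polynomially many rounds must send $\tilde\Omega(k^{11/10})$ bits over one link (Theorem 3).

*4) Extension to two-commodity flow:* The bound $\tilde\Omega(n^{11/21})$ also holds, at the same accuracy, for two routed commodities in a directed network (Corollary 3).

### B. Related works on distributed lower bounds

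Distributed algorithms for (1) were developed in [2] and by Lun et al. [4]. The standard lower bound for shortest path and flow problems at small diameter is $\tilde\Omega(\sqrt n)$, due to Das Sarma et al. [5], building on Peleg and Rubinovich [6]. We use their network of long parallel paths.

To exceed $\sqrt n$ with that network, one needs a problem whose communication cost is superlinear in the number of paths. Flows and prices certify near-optimality with few bits per link. Short certificates limit reductions from set disjointness, as Bachrach et al. [7] discuss for maximum flow. We know of no earlier bound polynomially above $\sqrt n$, at logarithmic diameter, for a fractional flow problem with a constant number of commodities or destinations.

Two-party convex minimization was posed by Tsitsiklis and Luo [8]. At inverse-polynomial accuracy, their lower and upper bounds are linear and quadratic in the dimension, up to logarithms. Quadratic lower bounds are known when exact solutions of linear systems are required [9] (see also [10]), and for one-way protocols [11]. Theorem 1 allows both additive error and unlimited interaction. We know of no earlier polynomially superlinear bound in that setting.

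Several ingredients have precedents.

- Assadi, Chen and Khanna [12] hide each step of a path behind a communication problem.
- Lemma 2 is a multiplicative form of the Gap-Hamming and correlation-testing bounds of [13]–[15].
- Our accounting of heavy cells resembles query-to-communication simulations [16].
- Encoding linear programs by two-commodity flows is due to Itai [17] and was sharpened in [18]. The two-chain variable gadget goes back to [19].
- The binary selector is a bit gadget in the sense of [20].

The new step is to superpose all stages of the path on the same coordinates while keeping the inequalities polynomially stable.

## II. The Basic Lower Bound

A *two-party system* has variables in $[0,1]$, some of which are shared. Alice holds linear inequalities in the shared variables and her private ones, and Bob likewise. The system is *$\delta$-feasible* if some assignment violates no inequality by more than $\delta$.

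**Theorem 1 (Superlinear communication):** There is an increasing sequence of integers $d$, with bounded consecutive ratios, for which the following holds. Consider two-party systems with at most $3d$ shared variables, $\tilde O(d^{9/5})$ nonzero coefficients, and integer coefficients and constants of magnitude at most $d^2$. Every randomized protocol that, with probability at least $2/3$, distinguishes feasible systems from systems that are not $d^{-3}$-feasible exchanges $\tilde\Omega(d^{11/10})$ bits.

### A. A hidden path

Let $R$ be a large power of 4, and let $\Lambda$ be the least power of 4 that is at least $(\log_2R)^9$. Put

$$
m=R^2\Lambda,\qquad w=R^7\Lambda^2,\qquad \ell=\log_2w,\qquad d=R^{10}\Lambda^5,\qquad \theta=d/\Lambda .
$$

Thus $\ell=\Theta(\log R)$ and $\Lambda=\Theta(\ell^9)$. Arrange the $w$ *states* $\omega\in\{0,1\}^\ell$ in an array with $m$ rows. Each *stage* $t=0,\dots,R-1$ has two kinds of *cells*, divided into *groups*.

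- There is a *guard cell* $(t,\omega)$ for each state. Guard cells with the same $t$ and the same row form a group. Each of these $Rm$ groups has its own block of $d/(Rm)$ coordinates.
- There is a *pointer cell* $(t,\omega,l,\sigma)$ for each state, each $l\in\{1,\dots,\ell\}$ and each $\sigma\in\{0,1\}$. Pointer cells with the same $t,l,\sigma$ and the same column form a group of size $m$. All pointer cells share one further block of $d$ coordinates.

There are $2d$ coordinates and $Rw(2\ell+1)\le d$ cells. A cell $u$ has the following parameters, where $\nu_u$ is the length of its block.

| Cell $u$ | $\nu_u$ | $K_u$ | $\theta_u$ |
|---|---|---|---|
| guard | $R^7\Lambda^4$ | $2\ell R$ | $R^5\Lambda^3$ |
| pointer | $d$ | $4$ | $\theta$ |

Put $B_u=\ell\sqrt{\nu_u}$, which is an integer. For $\beta\ge0$, let $P_\beta$ be the distribution on pairs $x,y\in\{\pm1\}^\nu$ with probabilities proportional to $e^{\beta\langle x,y\rangle}$. Its coordinate pairs are independent, with $\mathbb E\,x_iy_i=\tanh\beta$. Define $\beta_u$ by $\tanh\beta_u=K_uB_u/\nu_u$.

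Fix $\omega_0$, and draw $\omega_1,\dots,\omega_R$ independently and uniformly. The *marked cells* of stage $t$ are $(t,\omega_t)$ and the $\ell$ cells $(t,\omega_t,l,\sigma)$ in which $\sigma$ is bit $l$ of $\omega_{t+1}$. Independently for each cell $u$, draw vectors $(x_u,y_u)$ on its block, from $P_{\beta_u}$ if $u$ is marked and from $P_0$ otherwise. Pad them with zeros to length $2d$.

Alice receives $X=(x_u)$ and Bob receives $Y=(y_u)$. Both receive the *hints*

$$
H_{vu}=\langle x_v,y_u\rangle\qquad\text{for all }u,v\text{ in different groups}.
$$

A hint is zero unless both cells are pointer cells. The *answer* is the first bit of $\omega_R$.

Call the input *typical* if $\langle x_v,y_u\rangle$ is within $B_u$ of its mean for all $u,v$ in a common group. The mean, given the path, is $K_uB_u$ when $u=v$ is marked and zero otherwise. By Hoeffding's inequality, the input is typical with probability at least $1-2d^2e^{-\ell^2/2}=1-o(1)$.

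### B. A linear system that follows the path

The shared variables are $\lambda_u\in[0,1]$ for each cell and a vector $z\in[-d,d]^{2d}$. We represent $z$ as $d(2\zeta-\boldsymbol 1)$ with $\zeta\in[0,1]^{2d}$. Alice's constraints are

$$
z=\sum_u\lambda_ux_u. \tag{2}
$$

Bob has private variables $\phi_t(\omega,\omega')\in[0,1]$ for $0\le t<R$. They describe a unit flow through the stages:

$$
\begin{gathered}
\lambda_{(0,\omega_0)}=1,\qquad \sum_\omega\lambda_{(t,\omega)}=1,\qquad \lambda_{(t,\omega)}=\sum_{\omega'}\phi_t(\omega,\omega'),\\
\lambda_{(t,\omega,l,\sigma)}=\sum_{\omega':\ \omega'[l]=\sigma}\phi_t(\omega,\omega'),\qquad
\lambda_{(t+1,\omega')}=\sum_\omega\phi_t(\omega,\omega')\quad(t<R-1).
\end{gathered}\tag{3}
$$

Here $\omega'[l]$ is bit $l$ of $\omega'$. Write $[u]$ for the group of $u$. For every cell $u$, Bob imposes

$$
\langle z,y_u\rangle-\sum_{v\notin[u]}H_{vu}\lambda_v\ \ge\ B_u\Big(K_u\lambda_u-\sum_{v\in[u]}\lambda_v\Big). \tag{4}
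$$

Finally, he requires

$$
\phi_{R-1}(\omega,\omega')=0\qquad\text{whenever }\omega'[1]=0. \tag{5}
$$

Each cell contributes $O(d)$ coefficients to (2) and (4), and the other constraints have $O(\ell Rw^2)$ coefficients. The system therefore meets the size bounds of Theorem 1.

**Lemma 1 (The system determines the answer):** On a typical input, (2)–(5) is feasible if the answer is 1, and is not $d^{-3}$-feasible if the answer is 0.

*Remark:* The hints cancel interference between groups. Interference within a group remains, and this is what keeps the path hidden. The guard cells stop it from amplifying errors exponentially.

*Proof:* Under (2), the left side of (4) equals $\sum_{v\in[u]}\langle x_v,y_u\rangle\lambda_v$. Suppose the answer is 1. Send the unit flow along $\omega_0,\dots,\omega_R$, so that $\lambda$ is the indicator of the marked cells, and define $z$ by (2). Then (3) and (5) hold, and typicality gives (4).

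Conversely, suppose every constraint holds to within $\delta=d^{-3}$. For an unmarked cell $u$, (2), (4) and typicality give

$$
K_u\lambda_u\le2\sum_{v\in[u]}\lambda_v+(d+1)\delta. \tag{6}
$$

Let $e_t=1-\lambda_{(t,\omega_t)}$. Let $\mu_t$ be the sum of $\lambda_{(t,\omega)}$ over the states $\omega\ne\omega_t$ in the column of $\omega_t$. These states lie in distinct rows, none of which contains $\omega_t$. The guard variables of those rows total at most $e_t+\delta$. Summing (6) over these states yields

$$
\mu_t\le\frac{e_t}{\ell R}+O(md\delta).
$$

Now take an unmarked pointer cell $u=(t,\omega_t,l,\sigma)$. By (3), the other variables of its group total at most $\mu_t+O(m\delta)$. Since $K_u=4$, (6) gives $\lambda_u\le\mu_t+O(d\delta)$. Every transition from $\omega_t$ to a state other than $\omega_{t+1}$ is counted by one of these $\ell$ cells. Hence

$$
1-\phi_t(\omega_t,\omega_{t+1})\le e_t+\ell\mu_t+O(\ell d\delta)\le(1+1/R)\,e_t+O(d^2\delta).
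$$

Also $e_0\le\delta$, and $e_{t+1}\le1-\phi_t(\omega_t,\omega_{t+1})+\delta$ for $t<R-1$. Iterating gives

$$
\phi_{R-1}(\omega_{R-1},\omega_R)\ge1-O(Rd^2\delta)=1-o(1).
$$

By (5), the answer is 1. ■

### C. Heavy cells

We shall remove the correlations of marked cells one at a time. The next lemma bounds the effect of one removal, including its effect on unlikely events.

**Lemma 2 (Removing one correlation):** There is an absolute constant $c$ with the following property. Let $\Psi(x,y)=\sum_j\gamma_jf_j(x)g_j(y)$ be a finite sum on $\{\pm1\}^\nu\times\{\pm1\}^\nu$. Suppose that $0\le f_j,g_j\le1$, $\gamma_j\ge0$, $\sum_j\gamma_j\le e^D$ with $D\ge0$, and $\Psi\le1$ everywhere. Then, for $q>1$ and $0\le\beta\le1/q$,

$$
\mathbb E_{P_\beta}\Psi\le\exp\big(cq\beta^2(D+q\beta\nu)\big)\,\big(\mathbb E_{P_0}\Psi\big)^{1-1/q}+e^{-D}.
$$

*Proof:* See Appendix. ■

Fix a deterministic protocol with exactly $C=R\theta$ bits, the last of which is its output. For each hint matrix $h$, extend the protocol arbitrarily to all pairs $(X,Y)$, including those inconsistent with $h$. A transcript prefix $\pi$ then corresponds to a product set $\mathcal A(h,\pi)\times\mathcal B(h,\pi)$. For fixed $h$ and fixed prefix length, these sets partition all pairs.

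A *class* is either one pointer group or the set of all guard cells of one stage. Each class has at most one marked cell. Fix an order on the cells of each class. We use the following fact.

**(F)** Suppose both parties' vectors outside a class $\Gamma$ are fixed. Then each event $\{H=h\}$ is a product of a condition on $X$ and a condition on $Y$. For $u\in\Gamma$, the matrix $H$ takes at most $e^{\theta_u}$ values.

Indeed, no nonzero hint involves two cells of $\Gamma$. For a guard class, $H$ is constant. For a pointer class, at most $4m\ell Rw$ hints vary, and

$$
4m\ell Rw\ln(2d+1)=O(\ell^2R^{10}\Lambda^3)\le\theta .
$$

For a cell $u$ in class $\Gamma$, define

$$
a_u(X;h,\pi)\triangleq\frac{\Pr[X'\in\mathcal A(h,\pi)\mid X'=X\text{ outside }\Gamma\text{ and on the cells}\le u]}{\Pr[X'\in\mathcal A(h,\pi)\mid X'=X\text{ outside }\Gamma\text{ and on the cells}<u]}, \tag{7}
$$

where $X'$ is uniform and $0/0=0$. Define $b_u(Y;h,\pi)$ from $\mathcal B(h,\pi)$ in the same way. Note that $X'$ is not conditioned on the hints. Hence $a_u$ involves only Alice's input and the public pair $(h,\pi)$.

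Call $u$ *heavy at time $\tau$* if $a_u$ or $b_u$ exceeds $e^{\theta_u}$ when evaluated at the actual inputs, the actual hints and the first $\tau$ bits of the transcript. Otherwise $u$ is *light*. At time 0 both ratios equal 1, so every cell is light.

**Lemma 3 (Few cells become heavy):** Fix the vectors outside a class $\Gamma$, and let those in $\Gamma$ be independent and uniform. The expected fraction of cells of $\Gamma$ that are ever heavy is at most $2/(R\Lambda)$.

*Proof:* Let $J=\sum_{u\in\Gamma}\max_\tau\ln a_u$, evaluated along the actual run. Each summand is nonnegative, and

$$
e^J\le\sum_h\ \sum_{\pi\in\{0,1\}^C}\ \sum_{(\tau_u)}\ \prod_{u\in\Gamma}a_u(X;h,\pi_{\le\tau_u}).
$$

Here $h$ ranges over the values in (F), and each $\tau_u$ ranges over $0,\dots,C$. The factor $a_u$ does not depend on later cells of $\Gamma$ and has mean at most 1 over $x_u$. Each product therefore has mean at most 1. By Jensen's inequality,

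$$
\mathbb EJ\le\theta+C\ln2+|\Gamma|\ln(C+1)\le C.
$$

The same holds for Bob. The expected number of cells that are ever heavy is thus at most $2C/\theta_u$. For both kinds of class, $|\Gamma|\theta_u=CR\Lambda$. ■

### D. The path cannot be followed quickly

We show that the marked cells of stage $t$ are unlikely to become heavy by time $t\theta$. Define the following events.

- For $1\le t<R$, the event $\mathcal E_t$ holds if the first time $\tau$ at which a marked cell of stage $t$ is heavy satisfies $\tau\le t\theta$, and all marked pointer cells of stage $t-1$ are light at time $\min\{\tau,(t-1)\theta\}$.
- The event $\mathcal E_R$ holds if the output is correct and all marked pointer cells of stage $R-1$ are light at time $(R-1)\theta$. For this event, put $\tau=C$.

A correct output implies one of these events. To see this, take the least $t<R$ for which a marked cell of stage $t$ is heavy at some time up to $t\theta$. Then $t\ge1$ and $\mathcal E_t$ holds. If there is no such $t$, then $\mathcal E_R$ holds.

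Let $\mathcal S_t$ consist of the marked pointer cells of stage $t-1$ and, if $t<R$, all marked cells of stage $t$. Let $\Pr_t$ denote the input distribution modified so that the cells of $\mathcal S_t$ are drawn from $P_0$. The hints are still computed from the vectors.

**Lemma 4 (Erasing one state):** Uniformly for $1\le t\le R$,

$$
\Pr[\mathcal E_t]\le(1+o(1))\max\{{\Pr}_t[\mathcal E_t],\,R^{-2}\}.
$$

*Proof:* Starting from $\Pr_t$, restore the correlations of the cells in $\mathcal S_t$ one at a time. Consider the step that restores a cell $u$ in class $\Gamma$. Condition on the path, on all vectors outside $\Gamma$, and on the vectors of the cells before $u$ in $\Gamma$. These have the same law before and after the step. The vectors of the later cells of $\Gamma$ are independent and uniform. Let $\Psi(x_u,y_u)$ be the probability of $\mathcal E_t$ over those later vectors.

We check that $\Psi$ satisfies the hypotheses of Lemma 2. Split $\mathcal E_t$ according to $\tau$, the hints $h$ and the prefix $\pi\in\{0,1\}^\tau$. Lightness of a cell is the conjunction of a condition on $X$ and a condition on $Y$. The statement that some marked cell is heavy at time $\tau$ splits into two cases: Alice's ratios show a heavy cell, or hers show none and Bob's show one. By (F), each piece is therefore a disjoint union of at most two product sets. Each product set contributes a term $f(x_u)g(y_u)$ to $\Psi$.

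On each piece, $u$ is light at a time $\tau_0\in[\tau-\theta_u,\tau]$ determined by $\tau$. Namely, $\tau_0=\tau-1$ if $u$ is in stage $t$, and $\tau_0=\min\{\tau,(t-1)\theta\}$ if $u$ is in stage $t-1$. Let $\pi_0$ be the prefix of length $\tau_0$. Let $\alpha(h,\pi_0)$ be the denominator in (7) for this prefix, and let $\alpha'(h,\pi_0)$ be Bob's denominator. Lightness gives

$$
\max f\le e^{\theta_u}\alpha(h,\pi_0),\qquad \max g\le e^{\theta_u}\alpha'(h,\pi_0).
$$

For fixed $h$ and $\tau_0$, the partition property gives $\sum_{\pi_0}\alpha(h,\pi_0)\alpha'(h,\pi_0)=1$. Summing also over the two cases, the times, the hints and the extensions of $\pi_0$ to $\pi$, we obtain

$$
\sum(\max f)(\max g)\le2(C+1)\cdot e^{\theta_u}\cdot2^{\theta_u}\cdot e^{2\theta_u}\le e^{5\theta_u}.
$$

Apply Lemma 2 with $D=5\theta_u$ and $q=\ell^3$. For both kinds of cell,

$$
\beta_u^2\theta_u=O(\ell^4/\Lambda),\qquad \beta_u^3\nu_u=O(\ell^6R^{-1/2}),\qquad q\beta_u=o(1).
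$$

The exponential factor in Lemma 2 is thus $1+O(\ell^{-2})$. Remove the conditioning by Jensen's inequality. If $\eta\ge R^{-2}$ bounds the probability of $\mathcal E_t$ before the step, then after the step it is at most

$$
(1+O(\ell^{-2}))\,\eta^{1-1/q}+e^{-5\theta_u}\le(1+O(\ell^{-2}))\,\eta .
$$

There are at most $2\ell+1$ steps. ■

*Proof of Theorem 1:* Under $\Pr_t$, the state $\omega_t$ is uniform and independent of all vectors and all other states. In particular, $\Pr_R[\mathcal E_R]\le1/2$.

For $t<R$, all vectors of stage $t$ are independent and uniform under $\Pr_t$. Given the vectors and the other states, each of the $\ell+1$ marked cells of that stage is uniform over a union of classes. Lemma 3 gives $\Pr_t[\mathcal E_t]\le2(\ell+1)/(R\Lambda)$. By Lemma 4, the protocol is correct with probability at most

$$
\sum_{t=1}^R\Pr[\mathcal E_t]\le(1+o(1))\Big(\frac12+\frac{2(\ell+1)}{\Lambda}\Big)=\frac12+o(1).
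$$

On the other hand, a randomized protocol as in Theorem 1 finds the answer with probability at least $2/3-o(1)$, by Lemma 1. Some fixing of its random bits does equally well. It must therefore use at least $C=Rd/\Lambda=\tilde\Omega(d^{11/10})$ bits. ■

**Corollary 1 (Two-party convex minimization):** Let Alice and Bob hold convex 1-Lipschitz functions $F_A,F_B:[0,1]^{d'}\to[0,1]$. Estimating $\min(F_A+F_B)$ to within $(d')^{-7}$, with probability at least $2/3$, takes $\tilde\Omega((d')^{11/10})$ bits. So does finding a point that is optimal to that accuracy.

*Proof:* Take the largest $d\le d'/3$ in the sequence, and ignore surplus coordinates. Let $F_A$ and $F_B$ be $d^{-3}$ times the largest violation of the respective party's constraints in (2)–(5), minimized over private variables. In every constraint, the magnitudes of the coefficients and the constant sum to $O(d^2)$. The functions therefore have the required form. On typical inputs, the minimum of their sum is 0 or exceeds $d^{-6}$, according to the answer. A near-optimal point can be rounded, transmitted and evaluated with $O(d\log d)$ further bits. ■

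## III. Embedding into a MAX of Flows

**Lemma 5 (From systems to networks):** Let $2\le k\le d^2$. After exchanging $O(\log d)$ bits, Alice and Bob can turn a system as in Theorem 1 into an integral instance of (1) with $k$ destinations, and a number $\Theta$ known to both, such that:

(i) There are $\tilde O(d^{9/5}+k)$ nodes, divided into two sides, and each party knows its own side.

(ii) The sides are joined by $O(d/k+\log k)$ links, which are known to both parties and have zero cost.

(iii) If the system is feasible, then $U^*_{\rm net}\ge\Theta$. If it is not $d^{-3}$-feasible, then $U^*_{\rm net}<\Theta-10$.

### A. Covering form

Choose $J=O(\log d)$ with $2^J>d^2$. For each of its variables $\xi=\xi^{(0)}$, a party adds private variables $\xi^{(1)},\dots,\xi^{(J)}$ and the constraints $\xi^{(j)}+\xi^{(j)}=\xi^{(j-1)}$. It divides each original inequality by $2^J$ and expands the coefficients in binary. Every constraint now involves a signed sum of variables.

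Split each equation into two inequalities, and write each term $-\xi$ as $(1-\xi)-1$. Each constraint then says that a sum of *literals*, each of the form $\xi$ or $1-\xi$, is at least some multiple $b$ of $2^{-J}$. Discard the constraints with $b\le0$.

There are $\tilde O(d^{9/5})$ literal occurrences, and feasibility is preserved. If the new system holds to within $\delta'$, then $|\xi^{(j)}-2^{-j}\xi|\le\delta'$, so the old system holds to within $d^{O(1)}\delta'$. Fix $\delta'=d^{-O(1)}$ so that this is at most $d^{-3}$.

Give each party its own copy of every shared variable. After adding dummies, index the shared variables by pairs $(i,j)$, with $1\le i\le k-1$ and $1\le j\le M=\lceil3d/(k-1)\rceil$.

### B. The network

Alice's side contains $s$ and nodes $s_0,\dots,s_{k-1}$. Bob's side contains the destinations $t_0,\dots,t_{k-1}$. A *priced* link has capacity 1 and cost $p_e(g_e)=g_e$. All other links have zero cost. Unless stated otherwise, their capacity is the number $r_1$ defined below. Each party builds the gadgets for its own variables and constraints on its own side.

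*1) Variables:* For each variable $\xi$, build two chains of $N_\xi$ node-disjoint priced links, joining the head of each link to the tail of the next. Label the chains $\xi$ and $1-\xi$. Join $s_0$ to the start of each chain. Join both ends to a new node, and join that node to $t_0$ with capacity 1. Choose $N_\xi$ just large enough that every literal occurrence can be assigned its own priced link, other than the first, in the corresponding chain.

*2) Constraints:* For a constraint with right side $b$, create a node joined to $t_1$ with capacity $b$. For each literal occurrence in the constraint, join $s_1$ to the tail of its priced link, and join the head of that link to the new node.

*3) Consistency:* For each $j\le M$, create two *trunk* links from Alice's side to Bob's, one for each sign of literal. For each shared variable $(i,j)$, create a node on Bob's side joined to $t_i$ with capacity 1. For each sign, add links that form the route

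$$
s_i\to\text{first link of Alice's chain}\to\text{trunk }j\to\text{first link of Bob's chain}\to\text{the new node}.
$$

Call the links into $t_i$ created so far its *terminal links*. Let $D_i$ be their total capacity, and put $r_1=\sum_iD_i$.

*4) Selector:* Join $s$ to each $s_i$ with capacity $D_i$. For each of the $\lceil\log_2k\rceil$ bit positions $l$ and each $\sigma\in\{0,1\}$, create a link from Alice's side to Bob's. Its tail is fed by every $s_j$ with $j[l]=\sigma$. Its head feeds every $t_i$ with $i[l]\ne\sigma$. Through the selector, $s_j$ reaches $t_i$ exactly when $j\ne i$.

Finally, use four relay nodes. For each of $s_0$ and $s_1$, its links to Bob's side leave from a relay on that side, which it feeds by one link. For each of $t_0$ and $t_1$, its terminal links from Alice's side enter a relay on her side, which feeds it by one link.

The network is acyclic, and $2M+4+2\lceil\log_2k\rceil$ links join its sides. Put $P=\sum_\xi N_\xi$. The parties can compute $P$ and all $D_i$ by exchanging $O(\log d)$ bits.

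### C. Proof of Lemma 5

Parts (i) and (ii) follow from the construction.

Suppose the system is feasible. Operate each priced link at the value of its literal, and every other link at capacity. The cost is $P$. The chains carry a flow of value $D_0$ from $s_0$ to $t_0$. For $i\ge1$, the consistency routes, together with the constraint gadgets when $i=1$, carry a flow of value $D_i$ from $s_i$ to $t_i$. The selector brings the remaining $r_1-D_i$ units from the other $s_j$. Hence rate $r_1$ is supported at cost $P$.

Conversely, suppose that $\boldsymbol g$ supports rate $r_1-\eta$ at cost at most $P+\eta$, where $0<\eta<1$. In a flow to $t_i$, at most $r_1-D_i$ units pass through the nodes $s_j$ with $j\ne i$. At least $D_i-\eta$ units therefore go from $s_i$ to $t_i$, and they avoid the selector. Call this part *flow $i$*. It fills every terminal link of $t_i$ to within $\eta$.

A path of flow 0 that leaves the end of a chain has traversed that whole chain, because the later entrances are fed only from $s_1$. Let $f^+$ and $f^-$ be the amounts of flow 0 leaving the ends of the chains $\xi$ and $1-\xi$. Then

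$$
1-\eta\le f^++f^-\le1,
$$

and $g_e\ge f^\pm$ on the respective chains. These lower bounds already account for cost at least $(1-\eta)P$. Assign $\xi=f^+$. With $\eta'=(P+1)\eta$, every priced link then satisfies

$$
g_e\le(\text{value of its literal})+\eta'. \tag{8}
$$

Flow 1 brings at least $b-\eta$ units to each constraint node through its priced links. By (8), each constraint holds to within $O(P\eta')$.

Let $\xi$ and $\xi'$ be the two copies of the shared variable $(i,j)$. Flow $i$ can enter the first link of a chain of $\xi'$ only from the corresponding trunk. It can enter that trunk only through the first link of the matching chain of $\xi$, since the other first links feeding the trunk are unreachable from $s_i$. Thus

$$
1-\eta\le\min\{\xi,\xi'\}+\min\{1-\xi,1-\xi'\}+2\eta'=1-|\xi-\xi'|+2\eta'.
$$

Using Alice's copies throughout, the covering system holds to within $O(P^2\eta)$. Fix $\eta=d^{-O(1)}$ so that this is at most $\delta'$.

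Take $r\in[0,r_1]$ and $U(r)=Wr$, where $W=\lceil(P+1)/\eta\rceil$. A feasible system gives net utility $Wr_1-P$. Any allocation with net utility at least $Wr_1-P-\eta$ has cost at most $P+\eta$ and rate at least $r_1-\eta$, so the original system is then $d^{-3}$-feasible.

Multiply $r_1$ and all capacities by a polynomially bounded multiple $S$ of $2^J$ with $S\eta\ge10$. The instance becomes integral, and (iii) holds with $\Theta=S(Wr_1-P)$, where $r_1$ denotes the unscaled value. ■

## IV. Lower Bounds for Distributed Algorithms

### A. Number of rounds

**Theorem 2 (Round complexity):** For $2\le k\le n^{1/6}$, every randomized CONGEST algorithm that solves integral instances of (1) with $n$ nodes, $k$ destinations and diameter $O(\log n)$ needs $\tilde\Omega((kn)^{11/21})$ rounds in the worst case.

*Proof:* Start from Lemma 5 and put $L=2\lceil d^{11/10}\rceil$. Replace each link between the sides by a path whose internal nodes have *positions* $1,\dots,L$. Give Alice's side position 0 and Bob's side position $L+1$.

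Add a balanced binary search tree with one node for each position, and join every other node to the tree node of its position. Direct these new links toward the root, with capacity 1 and zero cost. They lead to no destination, so the optimum is unchanged. The network remains acyclic and has diameter $O(\log n)$.

There are $\tilde O(d^{9/5}+k+d^{21/10}/k)$ nodes. Since $k\le n^{1/6}$, we can choose $d=\tilde\Omega((kn)^{10/21})$ so that this is at most $n$. Pad with pendant nodes to reach exactly $n$.

Suppose the algorithm stops within $N\le L/2$ rounds; otherwise we are done. The parties simulate it as in [5], [6]. After round $\tau$, Alice knows the states of all nodes at positions at most $L-\tau$, and Bob knows those at positions at least $\tau+1$. This is true for $\tau=0$.

To advance one round, Alice lacks only the messages sent from positions above $L-\tau$ to positions below $L-\tau$. These travel on tree links, at most one per level of the tree. Bob knows their senders' states because $\tau\le L/2$, and he supplies the messages. Alice does the same for Bob. A round thus costs $O(\log^2n)$ bits.

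At the end, each party knows the outputs on its own side. If the algorithm returns an allocation, $O(\log n)$ further bits determine its net utility to within 1. For either task, Lemma 5(iii) lets the parties decide the system. Theorem 1 gives $N=\tilde\Omega(d^{11/10})=\tilde\Omega((kn)^{11/21})$. ■

*Remark:* Strict concavity alone does not remove the obstruction. Add $n^{-c'}g_e^2$ to every cost and subtract $n^{-c'}r^2$ from the utility. For a large constant $c'$, every net utility changes by less than 1, and the proof still applies.

**Corollary 2 (Shortest path iterations):** Consider an algorithm for integral instances with two destinations and diameter $O(\log n)$. Suppose each iteration consists of $O(1)$ single-source shortest path computations, with polynomially bounded nonnegative integer lengths, and $\tilde O(\sqrt n)$ other rounds. To solve all such instances, it needs $\tilde\Omega(n^{1/42})$ iterations.

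*Proof:* Forster and Nanongkai [3] compute such shortest paths in directed graphs, with high probability, in $\tilde O(\sqrt{n\Delta})$ rounds, where $\Delta$ is the diameter. An iteration therefore takes $\tilde O(\sqrt n)$ rounds. Apply Theorem 2. ■

### B. Control traffic on a link

**Theorem 3 (Superlinear overhead):** For every sufficiently large $k$, there is a family of integral instances with $k$ destinations and $\tilde O(k^{9/5})$ nodes with the following property. Any randomized algorithm that solves them within $N\ge2$ rounds sends, in the worst case, $\tilde\Omega(k^{11/10})/\log N$ bits over some link. This holds even if messages may have any length.

*Proof:* In Lemma 5, take the largest $d$ in the sequence with $3d\le k-1$. Then $d=\Theta(k)$, and $O(\log k)$ links join the sides. Each party simulates its own side.

To skip silent rounds, each party announces the next round in which its side would send across the cut if it received nothing before then. Both advance to the earlier of the two rounds and exchange that round's messages. If no link carries more than $Q$ bits, the simulation uses $O((Q+1)\log^2k\,\log N)$ bits. It decides the system as in Theorem 2, and Theorem 1 gives the bound on $Q$. ■

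### C. Extension to two-commodity flow

**Corollary 3 (Two-commodity flow):** Consider directed acyclic networks with $n$ nodes, diameter $O(\log n)$ and polynomially bounded integer capacities. Estimating the maximum total fractional flow of two commodities to within 1, with probability at least $2/3$, takes $\tilde\Omega(n^{11/21})$ CONGEST rounds.

*Proof:* Use the network of Section III with $k=2$, omitting $s$, the selector and the costs. Commodity $i$ goes from $s_i$ to $t_i$, and the two flows now add on each link.

If the system is feasible, let commodity 0 send one minus the value of the literal along each chain. The remaining capacity on each formerly priced link is then the value of its literal. The total flow $D_0+D_1$ is therefore attained.

If the total is at least $D_0+D_1-\eta$, every terminal link is filled to within $\eta$. Define $f^\pm$ as before and assign $\xi=1-f^+$. Commodity 1 then uses at most the value of the literal plus $\eta$ on each such link. This replaces (8). The rest of the proof of Lemma 5, the scaling and the simulation in Theorem 2 are unchanged. ■

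## V. Conclusion

At inverse-polynomial accuracy in directed networks, allocating rates for coded multicast is polynomially harder than finding shortest paths, already with two destinations. With many destinations, the control traffic on a link can be forced to grow faster than their number. Both facts follow from Theorem 1: finding a common solution of two convex systems can take polynomially more communication than checking one.

The results do not cover a single destination, undirected networks or constant relative accuracy. The hard networks also use nodes of large degree. For the two-party problem, the exponent $11/10$ remains far from the upper bound of 2 given by cutting planes [8].

## Appendix

### A. Review: two standard inequalities

For distributions $\alpha,\mu$ on a finite set, let $\mathrm{KL}(\alpha\|\mu)$ be the relative entropy in nats. The Gibbs variational inequality states that every real function $F$ satisfies

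$$
\mathbb E_\alpha F\le\mathrm{KL}(\alpha\|\mu)+\ln\mathbb E_\mu e^F. \tag{9}
$$

We also use the moment generating function form of the Hanson–Wright inequality [21, proof of Theorem 1.1]. There are absolute constants $c_0,c_1>0$ such that, for uniform $x\in\{\pm1\}^\nu$ and symmetric $A$ with operator norm at most $c_0$,

$$
\ln\mathbb E\exp(x^TAx-\operatorname{tr}A)\le c_1\|A\|_F^2. \tag{10}
$$

Below, $\mathrm{KL}(\alpha)$ denotes relative entropy with respect to the uniform distribution on $\{\pm1\}^\nu$. All implied constants are absolute.

### B. Proof of Lemma 2

**Lemma 6 (Variance under a product distribution):** If $x\sim\alpha$ and $y\sim\alpha'$ are independent in $\{\pm1\}^\nu$, then

$$
\operatorname{Var}\langle x,y\rangle\ge\nu-O\big(\mathrm{KL}(\alpha)+\mathrm{KL}(\alpha')\big).
$$

*Proof:* Let $\bar x$ and $\Sigma$ be the mean and covariance of $x$, and let $\Sigma'$ be the covariance of $y$. Applying (9) to $\langle\bar x,x\rangle$ gives $\|\bar x\|^2\le2\,\mathrm{KL}(\alpha)$. Hence $\operatorname{tr}\Sigma\ge\nu-2\,\mathrm{KL}(\alpha)$.

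Let $\sigma_i\ge-1$ be the eigenvalues of $\Sigma-I$. Put $\psi(\sigma)=\min\{\sigma^2,|\sigma|\}$ and $\Phi=\sum_i\psi(\sigma_i)$. Obtain $A$ from $\Sigma-I$ by clipping its eigenvalues to $[-1,1]$ and multiplying by $c_2=\min\{c_0,1/(2c_1)\}$. Then $\operatorname{tr}(A(\Sigma-I))=c_2\Phi$ and $\|A\|_F^2\le c_2^2\Phi$. By (9) and (10),

$$
c_2\Phi-c_2\|\bar x\|^2\le\mathbb E_\alpha[x^TAx]-\operatorname{tr}A\le\mathrm{KL}(\alpha)+c_2\Phi/2 .
$$

Thus $\Phi=O(\mathrm{KL}(\alpha))$. Define $\sigma'_j$ and $\Phi'$ for $y$ in the same way.

For $\sigma,\sigma'\ge-1$ we have $\sigma\sigma'\ge-\psi(\sigma)-\psi(\sigma')$. The squared inner products between two orthonormal eigenbases form a doubly stochastic matrix. It follows that

$$
\operatorname{tr}\big((\Sigma-I)(\Sigma'-I)\big)\ge-\Phi-\Phi'.
$$

Finally,

$$
\operatorname{Var}\langle x,y\rangle\ge\mathbb E[y^T\Sigma y]\ge\operatorname{tr}(\Sigma\Sigma')
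=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-\nu+\operatorname{tr}\big((\Sigma-I)(\Sigma'-I)\big),
$$

which proves the claim. ■

**Lemma 7 (Approximate log-convexity):** Let $0\le f,g\le1$ and $Z(\beta)=\mathbb E_{P_\beta}[f(x)g(y)]$. If $\beta\ge0$ and $Z(\beta)\ge e^{-D}$, then

$$
(\ln Z)''(\beta)\ge-O(D+\beta\nu).
$$

*Proof:* Let $Q$ have density $f(x)g(y)/Z(\beta)$ with respect to $P_\beta$. Differentiating gives

$$
(\ln Z)''(\beta)=\operatorname{Var}_Q\langle x,y\rangle-\nu/\cosh^2\beta\ \ge\ \operatorname{Var}_Q\langle x,y\rangle-\nu .
$$

Generate $P_\beta$ as follows. Put each coordinate in a set $I$ independently with probability $\tanh\beta$. On $I$, give $x$ and $y$ common uniform signs. Elsewhere, give them independent uniform signs. Extend $Q$ to this larger space with the same density. Then $\mathrm{KL}(Q\|P_\beta)\le D$, and (9) gives

$$
\mathbb E_Q|I|\le D+(e-1)\beta\nu .
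$$

Given $I$ and the common signs, $x$ and $y$ are independent under $Q$. Call their laws $\alpha$ and $\alpha'$. The chain rule for relative entropy gives

$$
\mathbb E_Q\big[\mathrm{KL}(\alpha)+\mathrm{KL}(\alpha')\big]\le D+2\ln2\cdot\mathbb E_Q|I|\le3(D+\beta\nu).
$$

Variance is at least expected conditional variance, so Lemma 6 completes the proof. ■

*Proof of Lemma 2:* Let $Z_j(\beta)=\mathbb E_{P_\beta}[f_j(x)g_j(y)]$. The terms with $Z_j(\beta)<e^{-2D}$ contribute at most $e^{-D}$ to $\mathbb E_{P_\beta}\Psi$.

Consider any other term and any $\beta'\in[0,q\beta]$. Since $(\ln\cosh)''\le1$,

$$
\mathbb E_{P_{\beta'}}\big[(P_\beta/P_{\beta'})^2\big]=\left(\frac{\cosh(2\beta-\beta')\cosh\beta'}{\cosh^2\beta}\right)^{\nu}\le e^{\nu(\beta-\beta')^2}\le e^{q\beta\nu}.
$$

By the Cauchy–Schwarz inequality, $Z_j(\beta')\ge e^{-4D-q\beta\nu}$. Lemma 7 now gives $(\ln Z_j)''\ge-\kappa$ throughout $[0,q\beta]$, where $\kappa=O(D+q\beta\nu)$. Consequently,

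$$
Z_j(\beta)\le e^{\kappa q\beta^2/2}\,Z_j(0)^{1-1/q}\,Z_j(q\beta)^{1/q}.
$$

Multiply by $\gamma_j$, sum, and apply Hölder's inequality. These terms contribute at most

$$
e^{\kappa q\beta^2/2}\,\big(\mathbb E_{P_0}\Psi\big)^{1-1/q}\big(\mathbb E_{P_{q\beta}}\Psi\big)^{1/q}.
$$

The last factor is at most 1 because $\Psi\le1$. ■
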